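# A short proof of converse duality for multiobjective fractional programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ, Chares and Wanka attached a conjugate dual to the Dinkelbach parametrization of a multiobjective fractional problem and proved a converse duality theorem under a Slater-type constraint qualification. We prove this theorem in full by one strict separation and one explicit convex combination. Neither scalar strong duality nor the formula for the conjugate of a sum is needed. For non-negative parameters the same lemmas yield weak duality and, under the constraint qualification, strong duality. We also show that one of the stated consequences for the fractional problem is false in general, and prove it when the quotients of the denominators are bounded.

## 1 Introduction

Converse duality in vector optimization asks whether the value of an efficient dual solution is attained, or at least approached, by the primal problem. Jahn ([8]) proved a result of this kind for convex problems, and Wanka and Boţ ([11]) obtained one for a dual expressed by conjugate functions. Boţ, Chares and Wanka ([1]) carried the latter over to parametrized fractional problems. Their main result is Theorem 4.3 in [1].

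The shortest proofs known to us are those of Boţ, Grad and Wanka ([2, Chapter 4], and [3, Theorem 4] for linear problems). They follow the scheme of Jahn and already avoid the attainment hypothesis of [1]. One separates the dual value from the primal image, mixes the normal vector with the given dual weight, and invokes scalar strong duality to find dual variables for the new weight. Most of the work lies in this last step. For the dual in [1] it requires the Lagrange multiplier theorem for mixed convex and affine constraints, as well as the formula for the conjugate of a sum.

Our aim is to remove this step. We separate in the space of objective values *and perturbations*. The normal vector then supplies all the dual variables at once, and adding it to the given dual solution produces a better one. The constraint qualification is used only on the primal side, to turn an almost feasible point into a feasible one. Apart from strict separation and the continuity of convex functions, everything needed for converse duality is proved below.

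The ingredients have earlier sources. Perturbation sets are standard in convex duality ([10]). Mixing two weights is the device of Jahn, and in the linear case a Farkas certificate is added to a dual solution in [3] to prove primal feasibility. Lemma 3.1 is the error bound of Hoffman ([6]). Moving towards a Slater point in proportion to the constraint violation is the idea of Robinson ([9]). Our proof of strong duality uses the bounded steepness argument of Gale ([4]). What we contribute is their combination into a direct proof.

Section 2 recalls the problems and the notions of efficiency. Section 3 introduces the perturbations and shows how to remove them. In Section 4 we prove weak, strong and converse duality and return to the fractional problem, numbering the theorems as in [1]. The example in Section 5 shows that the last assertion of Theorem 4.5 in [1] needs an additional hypothesis.

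## 2 The fractional problem and its parametrization

### 2.1 The fractional problem

We write $y\leqq z$ for the componentwise order, $\|\cdot\|$ for the Euclidean norm, $e=(1,\dots,1)^T$ and $[\alpha]_+=\max\{\alpha,0\}$.

For $i=1,\dots,m$ and $j=1,\dots,k$, let $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and convex, $h_i:\mathbb R^n\to\mathbb R$ concave and $g_j:\mathbb R^n\to\mathbb R$ convex. Assume that each $h_i$ is positive on the non-empty set $\mathcal A=\{x\in\mathbb R^n:g(x)\leqq0\}$. The fractional problem is

$$(P)\qquad \text{v-}\min_{x\in\mathcal A}\ \Phi(x),\qquad \Phi_i=f_i/h_i .$$

Its objective is finite on the convex set $X=\mathcal A\cap\bigcap_i\operatorname{dom}f_i$.

**Definition 2.1.** A point $\bar x\in\mathcal A$ is *efficient* if $x\in\mathcal A$ and $\Phi(x)\leqq\Phi(\bar x)$ imply $\Phi(x)=\Phi(\bar x)$. It is *properly efficient* if it minimizes $\lambda^T\Phi$ on $\mathcal A$ for some $\lambda\in\operatorname{int}(\mathbb R^m_+)$.

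**Definition 2.2** ([5]). A point $\bar x\in X$ is *properly efficient in the sense of Geoffrion* if, for some $M>0$,

$$\Phi_i(\bar x)-\Phi_i(x)\le M\max_j\,[\Phi_j(x)-\Phi_j(\bar x)]_+\qquad\forall x\in X,\ i=1,\dots,m.$$

This inequality expresses both efficiency and the usual bound on the trade-offs.

### 2.2 The parametrized problem

Fix $\mu\in\mathbb R^m_+$ (for other parameters see Remark 4.1). The Dinkelbach parametrization of $(P)$ is the convex problem

$$(P_\mu)\qquad \text{v-}\min_{x\in\mathcal A}\ \Phi^{(\mu)}(x),\qquad \Phi^{(\mu)}_i=f_i-\mu_ih_i .$$

Both definitions apply to it with $\Phi^{(\mu)}$ in place of $\Phi$. We denote by $S$ the set $\Phi^{(\mu)}(\mathcal A)+\mathbb R^m_+$, regarded as a subset of $\mathbb R^m$:

$$S=\{r\in\mathbb R^m:\ \Phi^{(\mu)}(x)\leqq r\text{ for some }x\in\mathcal A\}.$$

We use the following basic facts ([10, Sections 10 and 11]).

- A proper convex function is continuous, relative to the affine hull of its domain, at each relative interior point of that domain.
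- A point outside the closure of a non-empty convex set can be separated from it with a positive gap.
- If a non-empty convex set misses a non-empty open convex cone, some linear functional is non-negative on the set and negative on the cone. This is needed only for strong duality.

## 3 The perturbation of the parametrized problem

Let $W=(\mathbb R^n)^m\times(\mathbb R^n)^m\times\mathbb R^k$, with elements $w=(y,z,s)$. Let $E$ be the set of all $(r,w)\in\mathbb R^m\times W$ for which some $x\in\mathbb R^n$ satisfies

$$f_i(x-y_i)-\mu_ih_i(x-z_i)\le r_i\quad(i=1,\dots,m),\qquad g(x)\leqq s. \tag{1}$$

The set $E$ is non-empty, and it is convex as a projection of a convex set. Increasing $r$ or $s$ does not lead out of $E$, and $S=\{r:(r,0)\in E\}$.

Let $L$ be the set of indices $j$ for which $g_j$ is affine, and $N$ the set of the remaining ones. The following condition is the one used in [1].

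**Constraint qualification (CQ).** Some $x'\in\mathcal A\cap\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)$ satisfies $g_j(x')<0$ for all $j\in N$.

The affine constraints are handled by a classical estimate, whose proof we include.

**Lemma 3.1** ([6]). *Let $Q\subseteq\mathbb R^n$ be the non-empty solution set of finitely many affine inequalities $\ell_j\le0$. There is $H>0$ such that $\operatorname{dist}(x,Q)\le H\varepsilon$ whenever $\varepsilon\ge0$ and $\ell_j(x)\le\varepsilon$ for all $j$.*

*Proof.* Otherwise there are points $x_\nu\notin Q$, with nearest points $\hat x_\nu\in Q$, such that $\ell_j(x_\nu)\le\|x_\nu-\hat x_\nu\|/\nu$ for all $j$. Along a subsequence, the set $J=\{j:\ell_j(\hat x_\nu)=0\}$ is constant and the unit vectors $d_\nu=(x_\nu-\hat x_\nu)/\|x_\nu-\hat x_\nu\|$ converge to some $d$.

For $j\in J$ we have $\nabla\ell_j^Td_\nu\le1/\nu$, hence $\nabla\ell_j^Td\le0$. Thus, for each $\nu$, we have $\hat x_\nu+\tau d\in Q$ for small $\tau>0$. As $\hat x_\nu$ is nearest to $x_\nu$, it follows that $d_\nu^Td\le0$. This contradicts $d_\nu^Td\to1$. □

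The next lemma removes a perturbation at a cost controlled by its size.

**Lemma 3.2.** *Under (CQ) there are $\kappa>0$ and $b\in\mathbb R^m$ such that*

$$\frac{r+\kappa\|w\|\,b}{1+\kappa\|w\|}\in S\qquad\forall (r,w)\in E.$$

*Proof.* Describe each $V_i=\operatorname{aff}(\operatorname{dom}f_i)$ by finitely many affine inequalities with gradients of norm one. Together with $g_j\le0$, $j\in L$, they define a polyhedron $Q$ containing $x'$. Let $H$ be its constant from Lemma 3.1. By continuity there are $\rho>0$ and $\beta\in\mathbb R$ such that, for the closed ball $U$ of radius $\rho$ about $x'$,

$$f_i\le\beta\ \text{ on }U\cap V_i,\qquad -\mu_ih_i\le\beta\ \text{ on }U,\qquad g_j\le-\rho\ \text{ on }U\quad(j\in N).$$

Put $\kappa=(H+1)/\rho$ and $b=2\beta e$.

Let $(r,w)\in E$, with $x$ as in (1). We may assume $w\ne0$. Since $x-y_i\in V_i$ and $g(x)\leqq s$, the point $x$ violates each inequality defining $Q$ by at most $\|w\|$. Choose $\hat x\in Q$ with $\|\hat x-x\|\le H\|w\|$ and set

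$$\theta=\kappa\|w\|,\qquad \xi=\frac{\hat x+\theta x'}{1+\theta}\in Q.$$

For every $d\in\mathbb R^n$ with $\|d\|\le\|w\|$ we can also write

$$\xi=\frac{(x-d)+\theta x_d}{1+\theta},\qquad\text{where}\quad x_d=x'+\frac{\hat x-(x-d)}{\theta}\in U.$$

For $d=y_i$ we have $x_d\in V_i$, because $x'$, $\hat x$ and $x-y_i$ lie in $V_i$. Apply the convexity of $f_i$, $-\mu_ih_i$ and $g_j$ with $d=y_i$, $d=z_i$ and $d=0$, respectively. By (1),

$$(1+\theta)\Phi^{(\mu)}(\xi)\leqq r+\theta b,\qquad (1+\theta)g_j(\xi)\le\|w\|-\theta\rho\le0\quad(j\in N).$$

The affine constraints hold since $\xi\in Q$. So $\xi\in\mathcal A$, and the claim follows. □

## 4 Duality for the multiobjective problem

The dual introduced in [1] has the variables $u_i,v_i\in\mathbb R^n$, $q_i\in\mathbb R^k$ $(i=1,\dots,m)$ and $\lambda,t\in\mathbb R^m$. With the abbreviations

$$p=\sum_{i=1}^m\lambda_i(u_i+v_i),\qquad \hat q=\sum_{i=1}^m\lambda_iq_i,$$

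it reads

$$(D_\mu)\qquad \text{v-}\max_{(u,v,q,\lambda,t)\in\mathcal B_\mu}\ \Psi^{(\mu)}(u,v,q,\lambda,t),$$

where

$$\Psi_i^{(\mu)}(u,v,q,\lambda,t)=-f_i^*(u_i)-(-\mu_ih_i)^*(v_i)-(q_i^Tg)^*\Big(-\frac{p}{m\lambda_i}\Big)+t_i,$$

$$\mathcal B_\mu=\{(u,v,q,\lambda,t):\ \lambda\in\operatorname{int}(\mathbb R^m_+),\ \hat q\geqq0,\ \lambda^Tt=0\}.$$

Here $\varphi^*(u)=\sup_x\{u^Tx-\varphi(x)\}$. No component of $\Psi^{(\mu)}$ takes the value $+\infty$.

**Definition 4.1.** An element of $\mathcal B_\mu$ is *efficient* for $(D_\mu)$ if its value is a maximal element of $\Psi^{(\mu)}(\mathcal B_\mu)\cap\mathbb R^m$ with respect to $\leqq$.

Thus efficient values are finite, as they are in the proof of Theorem 4.3 in [1].

The following lemma, a direct consequence of the definition of the conjugate, relates the dual feasible points to the half-spaces containing $E$.

**Lemma 4.1.** *For $a\in\mathbb R^m$ and $\lambda\in\operatorname{int}(\mathbb R^m_+)$ the following are equivalent.*

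*(i) There are $u,v,q,t$ with $(u,v,q,\lambda,t)\in\mathcal B_\mu$ and $\Psi^{(\mu)}(u,v,q,\lambda,t)\geqq a$.*

*(ii) There is $\pi\in W$ with $\lambda^T(r-a)+\pi^Tw\ge0$ for all $(r,w)\in E$.*

*Proof.* In both directions the variables are linked by

$$\pi^Tw=\sum_{i=1}^m\lambda_i(u_i^Ty_i+v_i^Tz_i)+\hat q^Ts. \tag{2}$$

(i) ⇒ (ii). Let $(r,w)\in E$, with $x$ as in (1). The Young-Fenchel inequality at $x-y_i$, $x-z_i$ and $x$ gives

$$a_i\le r_i-u_i^T(x-y_i)-v_i^T(x-z_i)+q_i^Tg(x)+\frac{p^Tx}{m\lambda_i}+t_i .$$

Multiply by $\lambda_i$ and add. The terms linear in $x$ cancel, $\lambda^Tt=0$ and $\hat q^Tg(x)\le\hat q^Ts$. This is (ii).

(ii) ⇒ (i). Define $u,v,\hat q$ by (2). Since $s$ can be increased freely in $E$, we have $\hat q\geqq0$. Put $q_i=\hat q/(m\lambda_i)$ and $c=\Psi^{(\mu)}(u,v,q,\lambda,0)$. Then $\sum_i\lambda_iq_i=\hat q$ and

$$\lambda_i(q_i^Tg)^*\Big(-\frac p{m\lambda_i}\Big)=\frac1m(\hat q^Tg)^*(-p).$$

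In (ii) choose $r$ and $s$ with equality in (1), and take the infimum over the independent variables $x-y_i\in\operatorname{dom}f_i$, $x-z_i$ and $x$. We obtain

$$\lambda^Ta\le-\sum_{i=1}^m\lambda_i\big[f_i^*(u_i)+(-\mu_ih_i)^*(v_i)\big]-(\hat q^Tg)^*(-p)=\lambda^Tc.$$

Hence $c$ is finite and $\delta=\lambda^T(c-a)/\lambda^Te\ge0$. For $t=a+\delta e-c$ we get $\lambda^Tt=0$ and $\Psi^{(\mu)}(u,v,q,\lambda,t)=a+\delta e\geqq a$. □

Taking $w=0$ in (ii), we see that every finite value $a=\Psi^{(\mu)}(u,v,q,\lambda,t)$ of a dual feasible point satisfies

$$\lambda^Ta\le\lambda^Tr\qquad\forall r\in S. \tag{3}$$

**Theorem 4.1** (Weak duality). *If $x\in\mathcal A$, $(u,v,q,\lambda,t)\in\mathcal B_\mu$ and $\Psi^{(\mu)}(u,v,q,\lambda,t)\geqq\Phi^{(\mu)}(x)$, then these two vectors are equal.*

*Proof.* The inequality forces both vectors to be finite. Apply (3) with $r=\Phi^{(\mu)}(x)$ and use that all $\lambda_i>0$. □

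**Theorem 4.2** (Strong duality). *Assume (CQ). If $\bar x$ is properly efficient for $(P_\mu)$, then $\Phi^{(\mu)}(\bar x)$ is the value of an efficient solution of $(D_\mu)$.*

*Proof.* Let $\lambda$ be a weight for $\bar x$. The vector $a=\Phi^{(\mu)}(\bar x)$ is finite since $x'\in X$, and it minimizes $\lambda^Tr$ on $S$. By Lemma 3.2, with $\gamma=\kappa[\lambda^T(b-a)]_+$,

$$\lambda^T(r-a)+\gamma\|w\|\ge0\qquad\forall(r,w)\in E.$$

So the convex set $\{(\lambda^T(r-a),w):(r,w)\in E\}$ misses the open convex cone $\{(\sigma,w):\sigma+\gamma\|w\|<0\}$. Some functional $\alpha\sigma+\pi^Tw$ is non-negative on the set and negative on the cone. The cone contains $(-1,0)$, so $\alpha>0$, and we may take $\alpha=1$.

Lemma 4.1 now gives a dual feasible point with value $\geqq a$. By Theorem 4.1 its value equals $a$ and it is efficient. □

We come to the main theorem, whose proof does not use Theorem 4.2.

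**Definition 4.2.** Condition $(C_{\mu,\lambda})$ means that $\lambda^T\Phi^{(\mu)}$ attains its infimum on $\mathcal A$ if it is bounded below there.

**Theorem 4.3** (Converse duality). *Assume (CQ), and let $(\bar u,\bar v,\bar q,\bar\lambda,\bar t)$ be efficient for $(D_\mu)$, with value $\bar a$.*

*(1a) We have $\bar a\in\operatorname{cl}S$.*

*(1b) If $(C_{\mu,\bar\lambda})$ holds, then $(P_\mu)$ has a properly efficient solution $\bar x_{\bar\lambda}$ with $\bar\lambda^T\big(\Phi^{(\mu)}(\bar x_{\bar\lambda})-\bar a\big)=0$.*

*(2) If $S$ is closed, then $(P_\mu)$ has a properly efficient solution $\bar x$ with $\Phi^{(\mu)}(\bar x)=\bar a$. In particular, $\bar\lambda^T\Phi^{(\mu)}(\bar x)=\bar\lambda^T\Phi^{(\mu)}(\bar x_{\bar\lambda})$ for every $\bar x_{\bar\lambda}$ as in (1b).*

*Proof.* (1a) By Lemma 4.1 there is $\bar\pi\in W$ with

$$\bar\lambda^T(r-\bar a)+\bar\pi^Tw\ge0\qquad\forall(r,w)\in E.$$

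Suppose that $(\bar a,0)\notin\operatorname{cl}E$. Strict separation and scaling give $(\tilde\lambda,\tilde\pi)$ with

$$\tilde\lambda^T(r-\bar a)+\tilde\pi^Tw\ge1\qquad\forall(r,w)\in E.$$

Since $r$ can be increased freely, $\tilde\lambda\geqq0$, so $\lambda=\bar\lambda+\tilde\lambda\in\operatorname{int}(\mathbb R^m_+)$. The sum of the two inequalities is statement (ii) of Lemma 4.1 for this $\lambda$, for $\pi=\bar\pi+\tilde\pi$ and for $a=\bar a+e/\lambda^Te$. Hence some dual value is $\geqq\bar a+e/\lambda^Te$, contrary to the maximality of $\bar a$.

Therefore some sequence $(r^\nu,w^\nu)\in E$ converges to $(\bar a,0)$. By Lemma 3.2,

$$S\ni\frac{r^\nu+\kappa\|w^\nu\|\,b}{1+\kappa\|w^\nu\|}\longrightarrow\bar a .$$

(1b) From (3) and (1a) we get

$$\inf_{x\in\mathcal A}\bar\lambda^T\Phi^{(\mu)}(x)=\inf_{r\in S}\bar\lambda^Tr=\bar\lambda^T\bar a. \tag{4}$$

Condition $(C_{\mu,\bar\lambda})$ provides a minimizer $\bar x_{\bar\lambda}$, which is properly efficient by definition.

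(2) Now $\bar a\in S$, so $\Phi^{(\mu)}(\bar x)\leqq\bar a$ for some $\bar x\in\mathcal A$. Equality holds by Theorem 4.1, and $\bar x$ is properly efficient by (4). □

**Remark 4.1.** Theorem 4.3 contains Theorem 4.3 of [1], where $(C_{\mu,\lambda})$ is assumed throughout and for all $\lambda\in\operatorname{int}(\mathbb R^m_+)$. It also holds for arbitrary $\mu\in\mathbb R^m$. Indeed, the sign of $\mu_i$ served only to make $-\mu_ih_i$ convex. If $\mu_i<0$, this function is concave on $\mathbb R^n$, and the finiteness of $\bar a$ gives it an affine minorant. It is then affine, and the proof applies unchanged.

We now return to $(P)$. Only the next proof uses the theorem of Geoffrion ([5, Theorem 2]): for real-valued convex objectives on a convex set, a point that is properly efficient in his sense minimizes a weighted sum with positive weights.

**Theorem 4.4.** *Assume (CQ). Let $\bar x$ be properly efficient in the sense of Geoffrion for $(P)$, with $\mu=\Phi(\bar x)\in\mathbb R^m_+$. Then $\bar x$ is properly efficient for $(P_\mu)$, and $\Phi^{(\mu)}(\bar x)$ is the value of an efficient solution of $(D_\mu)$.*

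*Proof.* Write $F=\Phi^{(\mu)}$, so that $F(\bar x)=0$ and $\Phi_i-\mu_i=F_i/h_i$. For $x\in X$ and $0<\tau<1$, the point $x_\tau=\bar x+\tau(x-\bar x)$ satisfies $F(x_\tau)\leqq\tau F(x)$. Definition 2.2 at $x_\tau$ therefore gives, after division by $\tau$,

$$\frac{-F_i(x)}{h_i(x_\tau)}\le M\max_j\frac{[F_j(x)]_+}{h_j(x_\tau)}.$$

Letting $\tau\to0$, we see that $\bar x$ satisfies Definition 2.2 for $F$ with the constant $M\max_{i,j}h_i(\bar x)/h_j(\bar x)$. Apply the theorem of Geoffrion on $X$, and then Theorem 4.2. □

**Theorem 4.5.** *Assume (CQ), and let $\mu\in\mathbb R^m_+$ be such that $S$ is closed. For every efficient solution of $(D_\mu)$ there is a properly efficient solution $\bar x$ of $(P_\mu)$ with the same value. If $\Phi(\bar x)=\mu$, then $\bar x$ is efficient for $(P)$. If in addition all quotients $h_j/h_i$ are bounded on $\mathcal A$, then $\bar x$ is properly efficient in the sense of Geoffrion for $(P)$.*

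*Proof.* The first assertion is Theorem 4.3 (2). Let $\lambda$ be a weight for $\bar x$. If $\Phi(\bar x)=\mu$, then $\lambda^T\Phi^{(\mu)}(x)\ge\lambda^T\Phi^{(\mu)}(\bar x)=0$ for $x\in X$. For each $i$ this can be written as

$$\Phi_i(\bar x)-\Phi_i(x)\le\sum_{j\ne i}\frac{\lambda_jh_j(x)}{\lambda_ih_i(x)}\big(\Phi_j(x)-\Phi_j(\bar x)\big).$$

The coefficients are positive, which gives efficiency. If they are also bounded, the inequality of Definition 2.2 follows. □

## 5 An example

In [1] the last assertion of Theorem 4.5 is stated without a bound on the quotients $h_j/h_i$. The following example shows that it is then false. It is a one-variable version of an example of improper efficiency due to Huong, Yao and Yen ([7]).

Let $g(x)=-x$, so that $\mathcal A=[0,\infty)$, and take

$$f_1(x)=-x,\quad h_1(x)=1,\qquad f_2(x)=x,\quad h_2(x)=1+x,\qquad\mu=(0,0)^T.$$

Then (CQ) holds, $\Phi^{(\mu)}(x)=(-x,x)^T$, and $S=\{r:r_2\ge0,\ r_1+r_2\ge0\}$ is closed. Every condition $(C_{\mu,\lambda})$ holds, since a linear function bounded below on $[0,\infty)$ is minimal at $0$.

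The point given by $u=(-1,1)$, $v=0$, $q=0$, $\lambda=e$ and $t=0$ is dual feasible with value $0=\Phi^{(\mu)}(0)$. It is efficient by Theorem 4.1. The only primal point with this value is $\bar x=0$, and $\Phi(0)=\mu$. However, for $x>0$,

$$\frac{\Phi_1(0)-\Phi_1(x)}{\Phi_2(x)-\Phi_2(0)}=1+x,$$

which is unbounded. So $\bar x$ is not properly efficient in the sense of Geoffrion for $(P)$. The step that fails in [1] is the "if" part of its Theorem 2.3. Theorems 4.1–4.4 are not affected.
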